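# Lossless Convexification of Rigid-Body Soft Landing up to a Constant Factor in Attitude Authority

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lossless convexification solves the soft landing problem for a point mass whose thrust can be turned instantly. This paper treats a rigid lander with a body-fixed engine, whose thrust axis has bounded rate and bounded acceleration. Gravity is uniform, there is no drag, and the attitude torques are pure couples that use no fuel. We introduce a relaxation that is a second-order cone problem for each time of flight when the throttle bounds are in their usual convex form. We prove that every feasible point of the relaxation yields an exact landing for a vehicle whose two attitude limits are $K$ times larger. The throttle history, fuel, landing point, pointing cone, and end conditions on the thrust axis are unchanged. Glide slope and speed constraints are preserved if the relaxation meets them with a prescribed margin. The factor $K$ depends only on the cone angle, the ratio of the thrust acceleration bounds, and that margin. We do not compute $K$, but we show that no convex relaxation achieves $K\le 3/2$.

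**Index Terms**—Attitude dynamics, convex integration, convexification, optimal control, planetary soft landing.

## I. INTRODUCTION

Powered descent guidance must bring a vehicle to rest near a target with little fuel, using an engine that cannot be shut off and must point within a cone. Açıkmeşe, Carson, and Blackmore [1] showed that these nonconvex constraints admit a lossless convex relaxation. Their vehicle is a point mass, on the premise that attitude control is much faster than translation, and they leave explicit attitude dynamics for future research. A real lander turns at a finite rate, so a landing certified by the point mass model may be impossible to fly.

Attitude dynamics change the nature of the difficulty. The thrust direction becomes a state confined to a sphere, and it is multiplied by the throttle. The maximum principle no longer selects this direction pointwise, which is the step on which the proof in [1] rests. In fact, Section IV shows that exact convexification is in general impossible.

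The main contribution of this paper is to show that the whole loss can be charged to the attitude actuators, and that it is a bounded factor. For a lander with a body-fixed engine and separate attitude actuators, in uniform gravity and vacuum, we construct a relaxation such that

$$
\text{optimal cost with } K \text{ times the attitude limits}\;\le\;\text{relaxed cost}\;\le\;\text{optimal cost}.
$$

The cost is either landing error or fuel. If state constraints are present, the two problems on the right carry a margin, which may be any positive number fixed in advance. No extra thrust, fuel, time, or tilt is used. The factor $K$ depends only on the cone angle, the ratio of the thrust acceleration bounds, and the margin. It is independent of the initial state, the time of flight, the attitude limits, and the number of throttle switches. No normality, transversality, or constraint qualification is assumed.

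Lossless convexification originates in [2], [3]. It has been extended to active state constraints [4] and to discrete time [5]; see the survey [6]. These landing results concern point masses. Rigid-body landing is usually solved by successive convexification [7], [8], which handles richer models than ours but has only local guarantees. Constrained attitude control without translation is convexified in [9]. Convex sufficient conditions for body rate limits are given in [10]; they discard part of the admissible thrust set. We know of no earlier convex formulation with a uniform guarantee against the global optimum of a torque-limited lander.

Geometrically, [1] proves that an optimal relaxed control lies at the extreme points of a solid spherical cap. We instead move an arbitrary relaxed control to those extreme points without changing the landing. Lyapunov's convexity theorem does this with measurable controls [11], and smooth unimodular functions that annihilate finitely many moments are constructed in [12]. Neither bounds rates or accelerations. The work lies in obtaining such bounds uniformly, even when the relaxed solution has no thrust or tilt to spare.

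Several tools are borrowed. The constraint products are those of Sherali and Adams [13], the oscillations follow the convex integration method of Nash and Gromov [14], [15], and the stopping rule is that of Calderón and Zygmund [16]. Measuring a method against an optimum with weaker resources is known in scheduling as resource augmentation [17].

### A. Notation

$\|\cdot\|$ is the Euclidean norm, $e_1$ is the upward vertical, and $E$ is the horizontal projection. $\operatorname{avg}_I f$ is the mean of $f$ over $I$, and $1_I$ is the indicator of $I$. A bound on $\ddot f$ means that $\dot f$ is Lipschitz and that the bound holds almost everywhere. Constraints on measurable functions hold almost everywhere. A *bump* on an interval is a positive multiple of a rescaled copy of one fixed smooth function that is nonnegative, nonzero, and compactly supported in the interior.

## II. PLANETARY LANDING WITH ATTITUDE DYNAMICS

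Let $d(t)$ be the thrust axis and $\sigma(t)$ the thrust magnitude divided by the mass $m$. The translational dynamics are

$$
\ddot r=g+u,\qquad \frac{\mathrm d}{\mathrm dt}\ln m=-\alpha\sigma, \tag{1}
$$

with $u=\sigma d$. Minimizing fuel is therefore the same as minimizing $\int\sigma\,dt$. We collect all constraints on the throttle alone as

$$
\sigma\in\Sigma,\qquad 0<\sigma_1\le\sigma(t)\le\sigma_2,\qquad R:=\sigma_2/\sigma_1>1, \tag{2}
$$

where $\Sigma$ is any set of measurable functions.

For thrust bounds $\rho_1\le m\sigma\le\rho_2$, one may take $\sigma_1=\rho_1/m(0)$ and $\sigma_2=\rho_2/m_{\rm dry}$. The set $\Sigma$ may express these bounds exactly or in the second-order cone form of [1, eq. (36)]. It may also include the fuel supply and throttle rate limits. Our construction never changes $\sigma$, so it applies to each choice. The relaxation is convex whenever $\Sigma$ is.

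Given a unit vector $\hat n$ and an angle $0<\theta\le\pi$, the attitude constraints are

$$
\|d\|=1,\qquad \hat n^Td\ge\cos\theta, \tag{3}
$$

$$
\|\dot d\|\le\Omega,\qquad \|\ddot d\|\le\Lambda, \tag{4}
$$

$$
d(0),\ \dot d(0),\ d(t_f),\ \dot d(t_f)\ \text{ prescribed}. \tag{5}
$$

The prescribed axes satisfy (3), and the prescribed rates are tangent to the sphere and at most $\Omega$ in norm. Since $\|\dot d\|^2=-d^T\ddot d\le\Lambda$, there is no loss in assuming $\Omega^2\le\Lambda$ for the nominal vehicle, and we do so.

*Remark 1:* Constraint (4) represents rate and torque limits on a rigid body with free roll. If the angular velocity $\varpi$ satisfies $\|\varpi\|\le\Omega$ and $\|\dot\varpi\|\le\Lambda_0$, then $\dot d=\varpi\times d$ gives (4) with $\Lambda=\Lambda_0+\Omega^2$. Conversely, any unit vector $d$ satisfying (4) is the thrust axis of the motion with $\varpi=d\times\dot d$. For a constant inertia matrix $I_B$, Euler's equation shows that this motion needs a torque of at most $2\|I_B\|\Lambda$. The torque is assumed to exert no net force and to use no fuel.

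The translational boundary conditions are

$$
r(0)=r_0,\quad \dot r(0)=\dot r_0,\quad e_1^Tr(t_f)=0,\quad \dot r(t_f)=0. \tag{6}
$$

Let $\ell(t):=\min\{t,\ t_f-t,\ 1/\Omega\}$. The speed and glide slope constraints with margin $\delta\ge0$ are

$$
\begin{aligned}
V_{\max}-\|\dot r\|&\ge\delta\sigma_2\ell,\\
\cos\gamma_{\rm gs}\,e_1^T(r-r(t_f))-\sin\gamma_{\rm gs}\,\|E(r-r(t_f))\|&\ge\delta\sigma_2\ell^2 .
\end{aligned} \tag{7}
$$

They are convex, and $\delta=0$ gives the constraints of [1]. The glide slope margin vanishes quadratically at touchdown, as the altitude does.

*Problem 1 (Nonconvex Minimum Landing Error Problem):* For a target $q$, minimize $\|Er(t_f)-q\|$ over $(\sigma,d)$, subject to (1)–(7) with $u=\sigma d$.

*Problem 2 (Nonconvex Minimum Fuel Problem):* Minimize $\int_0^{t_f}\sigma\,dt$ subject to the same constraints and a given upper bound on $\|Er(t_f)-q\|$.

The time of flight may be fixed or optimized by an outer scalar search.

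## III. CONVEXIFICATION

Define the solid cap $\mathbf U$ and the function $\mu$ by

$$
\mathbf U:=\{x:\|x\|\le1,\ \hat n^Tx\ge\cos\theta\},\qquad \mu(s):=\min\{\Omega s,\Lambda s^2\}.
$$

Let $c_0(t)$ and $c_f(t)$ be the constant-speed great circle motions that match the data (5) at $0$ and at $t_f$, respectively. They are constant if the prescribed rates are zero.

We replace $d$ by a vector $a$ that need not have unit length, make $u$ an independent variable, and impose

$$
\|\dot a\|\le\Omega,\qquad\|\ddot a\|\le\Lambda, \tag{8}
$$

$$
u-\sigma_1a\in(\sigma-\sigma_1)\mathbf U,\qquad \sigma_2a-u\in(\sigma_2-\sigma)\mathbf U, \tag{9}
$$

$$
c_0(t)^Ta(t)\ge1-2\mu(t)^2,\qquad c_f(t)^Ta(t)\ge1-2\mu(t_f-t)^2. \tag{10}
$$

Each inclusion in (9) is a copy of the relaxed thrust constraint of [1], consisting of one second-order cone and one half-space. The constraints (10) are linear.

*Problem 3 (Relaxed Minimum Landing Error Problem):* Minimize $\|Er(t_f)-q\|$ over $(\sigma,u,a)$, subject to (1), (2), and (6)–(10).

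*Problem 4 (Relaxed Minimum Fuel Problem):* Minimize $\int_0^{t_f}\sigma\,dt$ subject to the same constraints and the landing error bound of Problem 2.

*Definition 1:* For a function $f$ on $[0,t_f]$, let

$$
\|f\|_*:=\sup\|f\|+\Omega^{-1}\sup\|\dot f\|+\Lambda^{-1}\operatorname{ess\,sup}\|\ddot f\|.
$$

For $B\ge1$, a measurable curve $x:[0,t_f]\to\mathbf U$ is *$B$-anchored* if

$$
\|x-c_0\|\le B\mu(t),\qquad \|x-c_f\|\le B\mu(t_f-t),\qquad 1-\|x\|^2\le B\mu(\ell)^2 .
$$

It is *$B$-regular* if also $\|x\|_*\le B$.

Because $\Omega^2\le\Lambda$, bounds on $\|\cdot\|_*$ pass to products and smooth compositions, with constants independent of $\Omega$ and $\Lambda$. Also, $\mu(\ell)=\min\{\mu(t),\mu(t_f-t),1\}$, so two $B$-anchored curves differ by at most $2B\mu(\ell)$.

*Lemma 1:* Let $\sigma_1\le\sigma\le\sigma_2$. The following hold.

1. If $d$ satisfies (3)–(5), then $u=\sigma d$ and $a=d$ satisfy (8)–(10).
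2. If $(\sigma,u,a)$ satisfies (8)–(10) and $\kappa:=1/(2R)$, then $u/\sigma=\kappa a+(1-\kappa)b$, where $a$ is $8R$-regular and $b$ is $8R$-anchored. Moreover, $\varphi(b)\le2R\,\varphi(a)$ for every affine function $\varphi$ that is nonnegative on $\mathbf U$.

*Proof:* In 1), only (10) needs an argument. Both $d$ and $c_0$ satisfy (4) and have the same initial data, so $\|d-c_0\|\le2\mu(t)$. Hence $1-c_0^Td=\|d-c_0\|^2/2\le2\mu(t)^2$. The same applies to $c_f$.

For 2), adding the inclusions (9) gives $a\in\mathbf U$. The first inclusion writes $u/\sigma$ as a convex combination of $a$, with weight $\sigma_1/\sigma\ge\kappa$, and a point of $\mathbf U$. Thus $b\in\mathbf U$. The second gives $\sigma_2\varphi(a)\ge\sigma\varphi(u/\sigma)$, and so $\varphi(b)\le2\varphi(u/\sigma)\le2R\varphi(a)$.

Finally, take $\varphi(x)=1-c^Tx$ with $c=c_0(t)$ or $c_f(t)$. On $\mathbf U$, both $\|x-c\|^2$ and $1-\|x\|^2$ are at most $2\varphi(x)$. Hence (10) gives the anchoring bounds, and (8) gives $\|a\|_*\le3$. ∎

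The first part shows that Problems 3 and 4 are relaxations. The main result is the converse.

**Theorem 1:** *For every $\theta\in(0,\pi]$, $R>1$, and $\delta>0$, there is a constant $K=K(\theta,R,\delta)\ge1$ with the following property. Let $t_f>0$, $0<\Omega^2\le\Lambda$, and $\sigma_2/\sigma_1=R$, and let the data (5) be as in Section II. Suppose that $(\sigma,u,a)$ satisfies (2) and (8)–(10). Then there is a curve $d$ satisfying (3), (5), and*

$$
\|\dot d\|\le K\Omega,\qquad\|\ddot d\|\le K\Lambda,
$$

*such that the trajectories $r$ and $\tilde r$ generated from the same initial state by $u$ and by $\sigma d$ obey*

$$
\|\dot{\tilde r}-\dot r\|\le\delta\sigma_2\ell,\qquad\|\tilde r-r\|\le\delta\sigma_2\ell^2\qquad\text{on }[0,t_f]. \tag{11}
$$

*In particular, the two trajectories have the same final position, final velocity, and mass history.*

*Proof:* The proof uses Lemmas 3–5 of the Appendix. Divide $\sigma$ and $u$ by $\sigma_2$, so that $1/R\le\sigma\le1$, and define the seminorm

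$$
[f]:=\sup_{0<t<t_f}\max\left\{\frac{\big\|\int_0^t\sigma f\,ds\big\|}{\ell(t)},\ \frac{\big\|\int_0^t(t-s)\sigma f\,ds\big\|}{\ell(t)^2}\right\}. \tag{12}
$$

Condition (11) reads $[d-u/\sigma]\le\delta$. In this proof, *regular* means $B$-regular with $B$ depending only on $\theta,R,\delta$. It suffices to find a regular curve $d$ of unit vectors with $[d-u/\sigma]\le\delta$. Indeed, anchoring then gives $\|d-c_0\|\le B\Lambda t^2$ and the corresponding bound at $t_f$, which imply (5).

Let $\eta_0$ and $\eta_1$ be the constants of Lemmas 3 and 5. Choose an integer $N$ and $\eta\in(0,\eta_0]$ with $(1-\eta)^N=\kappa$; both depend only on $\theta$ and $R$. We make $N+3$ modifications, each with an error of at most $\gamma:=\delta/(N+3)$ in the seminorm (12).

*Step 1: Removing the roughness of $u/\sigma$.* Take $a$ and $b$ from Lemma 1. They satisfy the hypotheses of Lemma 3. The curve produced by that lemma satisfies them again, with the same $b$ and a larger $B$. Since $\eta_0$ does not depend on $B$, we may apply the lemma $N$ times. Starting from $a_0=a$, this gives regular curves with

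$$
[a_{j+1}-(1-\eta)a_j-\eta b]\le\gamma .
$$

Consequently $[a_N-\kappa a-(1-\kappa)b]\le N\gamma$, that is, $[a_N-u/\sigma]\le N\gamma$.

*Step 2: Approaching the sphere.* Write $a_N=(h,z)$, where $z=\hat n^Ta_N$ and $h\in\mathbb C$ is the component orthogonal to $\hat n$. Let $w:=\sqrt{1-z^2}$. Fix a small $w_0=w_0(\theta,R)>0$, specified in Step 4. Lemma 4 with $\beta=\eta_1/16$ gives a regular curve $(h_1,z)$ with $[h_1-h]\le\gamma$ and

$$
(1-\eta_1/2)\,w\le|h_1|\le w\qquad\text{wherever } w\ge2w_0 .
$$

*Step 3: Reaching the sphere away from the poles.* Let $\chi(w)\in[0,1]$ be smooth, equal to $0$ for $w\le2w_0$ and to $1$ for $w\ge3w_0$. Put

$$
\lambda:=\chi(w)\,(w/|h_1|-1),
$$

with $\lambda=0$ where $\chi=0$. Then $0\le\lambda\le\eta_1$, the norm $\|\lambda\|_*$ is bounded, and $|h_1|\ge w_0$ where $\lambda>0$. Also, $\lambda$ is at most a constant times $w^2-|h_1|^2$, and hence at most a constant times $\mu(\ell)^2$.

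Lemma 5 gives $h_2=(1+\lambda)h_1e^{i\xi}$ with $[h_2-h_1]\le\gamma$. We have $|h_1|\le|h_2|\le w$, and $|h_2-h_1|$ is at most a constant times $\mu(\ell)$. The component $z$ is unchanged. Thus $x:=(h_2,z)$ is regular, and $\|x\|=1$ wherever $w\ge3w_0$.

*Step 4: Reaching the sphere near the poles.* Write $h_2=x_1+ix_2$, and work in the plane of $k:=z+ix_2$. Put

$$
\lambda:=\sqrt{1-x_1^2}\,/\,|k|-1\quad\text{where } w<4w_0,\qquad\lambda:=0\quad\text{elsewhere}.
$$

The first expression vanishes for $3w_0\le w<4w_0$, so $\|\lambda\|_*$ is bounded. Where $\lambda>0$ we have $|k|^2\ge1-16w_0^2$. For small $w_0$ it follows that $0\le\lambda\le16w_0^2\le\eta_1$ and $\lambda\le1-\|x\|^2$. Apply Lemma 5 to $k$ and $\lambda$, and set

$$
d:=\big(x_1,\ (1+\lambda)ke^{i\xi}\big).
$$

This is a unit vector at every time. As in Step 3, it satisfies the bounds of Definition 1, and $[d-x]\le\gamma$.

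It remains to check the pointing constraint when $\theta<\pi$. By using a smaller tolerance in Lemma 5, we ensure that $d=x$ wherever $w\ge5w_0$. For small $w_0$, the points of $\mathbf U$ with $w<5w_0$ have $z>0$ and lie within $10w_0$ of $\hat n$. Moreover, $|\xi|\le Cw_0$, where $C$ depends only on $\theta$ and $R$. So $d$ differs from $x$ only at times when it is within a constant times $w_0$ of $\hat n$. Choosing $w_0$ small gives (3).

Adding the $N+3$ errors gives $[d-u/\sigma]\le\delta$. ∎

**Corollary 1:** *Let $\mathcal J(\Omega,\Lambda,\delta)$ be the infimum in Problem 1 or 2, and let $\hat{\mathcal J}(\Omega,\Lambda,\delta)$ be the infimum in Problem 3 or 4, respectively. For $\delta>0$, with fixed or free time of flight,*

$$
\mathcal J(K\Omega,K\Lambda,0)\ \le\ \hat{\mathcal J}(\Omega,\Lambda,\delta)\ \le\ \mathcal J(\Omega,\Lambda,\delta).
$$

*If the state constraints (7) are absent, the same holds with no margin and with $K$ depending only on $\theta$ and $R$.*

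*Proof:* The right inequality follows from Lemma 1. For the left one, apply Theorem 1 to any feasible point of the relaxation. The left sides of (7) are $1$-Lipschitz in $\dot r$ and $r$, so (11) uses up at most the margin. The cost and the remaining constraints are preserved. Without (7), take $\delta=1$. ∎

**Corollary 2:** *Fix $t_f$ and a convex $\Sigma$. Let $\mathcal R(\Omega,\Lambda)\subset\mathbb R^7$ be the set of triples $(r_0,\dot r_0,\int\sigma\,dt)$ over all landings at $q$ that satisfy (1)–(6) with $u=\sigma d$. Then, with $K=K(\theta,R,1)$,*

$$
\operatorname{conv}\mathcal R(\Omega,\Lambda)\subseteq\mathcal R(K\Omega,K\Lambda).
$$

*Proof:* The corresponding set for the relaxation is convex. It contains $\mathcal R(\Omega,\Lambda)$ by Lemma 1 and is contained in $\mathcal R(K\Omega,K\Lambda)$ by Theorem 1. ∎

The prioritized procedure of [1] now takes the following form:

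1. solve Problem 3 to obtain the landing error;
2. solve Problem 4 with that error bound;
3. recover the thrust axis by Theorem 1.

The resulting landing needs attitude limits of at most $(K\Omega,K\Lambda)$. In the order of landing error first and fuel second, it is at least as good as every landing with limits $(\Omega,\Lambda)$ and margin $\delta$. Theorem 1 applies to all feasible points, so the relaxed problems need not be solved to optimality for the third step to work.

The result also quantifies the premise of [1] that attitude control is fast enough. Suppose that the end rates are zero and (7) is absent. Let $s^*$ be the infimum of the $s$ for which a given landing is possible, on a given fuel supply, with limits $(s\Omega,s^2\Lambda)$. Let $\hat s$ be the same threshold for the relaxation. Then $\hat s\le s^*\le K\hat s$. For fixed $t_f$ and convex $\Sigma$, bisection over convex feasibility problems therefore determines the required attitude bandwidth to within a constant factor.

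Theorem 1 involves only integrals of $u$, so it also holds for any prescribed $g(t)$. This includes the rotating planet of [1], provided that the cone axis is fixed, and the attitude limits are measured, in an inertial frame.

## IV. ANALYTICAL EXAMPLES

In both examples the thrust axis equals $\hat n$ and is at rest at each end, $\Sigma$ imposes only $\sigma_1\le\sigma\le\sigma_2$, and (7) is absent. Every admissible $d$ then extends to a continuously differentiable periodic function. If $\bar d$ is its mean, Parseval's identity gives

$$
1-\|\bar d\|^2=\operatorname{avg}\|d-\bar d\|^2\le\left(\frac{t_f}{2\pi}\right)^4\operatorname{ess\,sup}\|\ddot d\|^2. \tag{13}
$$

The first example shows that the factor cannot be removed by a better relaxation.

**Proposition 1:** *For all $\theta,R,\Omega,\Lambda$ and all sufficiently small $t_f$, the set $\operatorname{conv}\mathcal R(\Omega,\Lambda)$ contains a point that lies in $\mathcal R(\Omega',3\Lambda/2)$ for no $\Omega'$. Hence no convex set of controls $(\sigma,u)$ that contains all admissible ones satisfies the conclusion of Theorem 1 with $K\le3/2$ for these $t_f$.*

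*Proof:* Let $\sigma\equiv\sigma_1$. Let the tilt angle $\phi$ start at zero with zero rate, with $\ddot\phi=\Lambda'$ on the first and last quarters of the flight and $\ddot\phi=-\Lambda'$ in between. Here $\Lambda'>0$ is defined by $\Lambda'^2+(\Lambda't_f/4)^4=\Lambda^2$, so $\Lambda'\to\Lambda$ as $t_f\to0$. For small $t_f$, tilting by $\phi$ in either of two opposite directions satisfies (3)–(5).

Consider the midpoint of the two resulting points of $\mathcal R(\Omega,\Lambda)$. A landing that realizes it has $\int\sigma\,dt=\sigma_1t_f$, so $\sigma\equiv\sigma_1$. Its velocity change then forces $\bar d=(\operatorname{avg}\cos\phi)\,\hat n$. As $t_f\to0$,

$$
1-\|\bar d\|^2=(1+o(1))\operatorname{avg}\phi^2=(1+o(1))\,\frac{23}{60}\,\Lambda^2\left(\frac{t_f}{4}\right)^4 .
$$

By (13), $\operatorname{ess\,sup}\|\ddot d\|\ge(1+o(1))\frac{\pi^2}{4}\sqrt{23/60}\,\Lambda$. The constant exceeds $1.52$. ∎

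The second example shows why (10) is needed. Suppose that it is replaced by the obvious requirement that $a$ satisfy the boundary conditions (5). For small $t_f$, the choice

$$
\sigma\equiv\sigma_1,\qquad a=\Big(1-\frac{\Lambda t_f^2}{2\pi^2}\sin^2\frac{\pi t}{t_f}\Big)\hat n,\qquad u=\sigma_1a
$$

is then feasible. A landing with the same fuel and velocity change has $1-\|\bar d\|^2\ge\Lambda t_f^2/(4\pi^2)$. By (13), it needs $\operatorname{ess\,sup}\|\ddot d\|\ge2\pi\sqrt\Lambda/t_f$, which is unbounded as $t_f\to0$. That relaxation therefore admits no finite factor.

## V. CONCLUSION

For a rigid lander with a body-fixed engine and separate attitude actuators, the nonconvexity due to attitude dynamics costs at most a constant factor in the rate and acceleration limits. It costs nothing in thrust, fuel, tilt, or landing accuracy, apart from the chosen margin on the state constraints. The factor must exceed $3/2$.

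The upper bound that the proof would yield is far too large for vehicle design, and the best constant remains open. Gimballed engines, aerodynamic forces, and active state constraints with zero margin are not covered.

## APPENDIX

Throughout, $1/R\le\sigma\le1$. The symbols $C$ and $O(\cdot)$ involve constants that depend only on $\theta$ and $R$. A quantity is *controlled* if it is bounded in terms of $\theta$, $R$, and the numerical parameters of the lemma in question. Controlled bounds never depend on $\Omega$, $\Lambda$, $t_f$, or the function $\sigma$.

We use two elementary facts.

- For $0<\varepsilon\le1$, we have $\varepsilon^2\mu(s)\le\mu(\varepsilon s)\le\mu(s)$.
- On an interval of length $L$, a function $W$ differs from some affine function by at most $\|W\|_*\mu(L)$.

*Cells.* For $0<\varepsilon\le1/10$, the map $t\mapsto t+\varepsilon\ell(t)$ is an increasing homeomorphism of $[0,t_f]$ with no interior fixed point. The two-sided orbit of $t_f/2$ divides $(0,t_f)$ into *cells*. The length of each cell is between $1-\varepsilon$ and $1+\varepsilon$ times that of the preceding one.

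Let $\hat J$ be the union of a cell $J$ and its two neighbors. On $\hat J$, the functions $\ell$ and $\mu(\ell)$ vary by bounded factors, and any $W$ varies by at most $3\varepsilon\|W\|_*$.

Suppose that each $f_J$ is supported in $\hat J$, is bounded by $C$, and satisfies $\int\sigma f_JP\,dt=0$ for all affine $P$. Only the cells with $t\in\hat J$ contribute to the integrals in (12), so

$$
\Big[\sum\nolimits_Jf_J\Big]\le C\varepsilon. \tag{14}
$$

*Slots.* The two *slots* of $J$ are the first half of its left neighbor and the second half of its right neighbor. Distinct slots have disjoint interiors, and the slots cover $(0,t_f)$. Given points $t_-$ and $t_+$ in the two slots of $J$, let $P_\pm$ be the affine functions with $P_\pm(t_\pm)=1$ and $P_\pm(t_\mp)=0$. The bounds on the cell lengths give

$$
1/8\le P_\pm\le1\ \text{ on } J,\qquad |P_\pm|\le2\ \text{ on }\hat J. \tag{15}
$$

The first lemma smooths a rough function at a scale adapted to its size, so that the resulting error is quadratic in the function.

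*Lemma 2:* Let $B\ge1$ and $M\ge250B^2$. Let $f$ be a real measurable function on a cell $J$ with $|f|\le B\mu(|J|)$. Then there is $\tilde f$, a sum of smooth functions with disjoint supports inside $J$, such that $\|\tilde f\|_*$ is controlled and the following hold.

(i) $|\tilde f|\le C\sup|f|$ and $\int\tilde f^2\le C\int f^2$.

(ii) For affine $P$ and any $W$, we have $\int\sigma(\tilde f-f)P=0$ and

$$
\Big|\int\sigma(\tilde f-f)PW\Big|\le\frac CM\,\|W\|_*\max_J|P|\int f^2 .
$$

(iii) If $G\ge0$ on $[0,t_f]$, $\|G\|_*\le B$, and $-G\le f\le BG$ on $J$, then $\tilde f\ge-CG$.

*Proof:* Select the maximal dyadic subintervals $I$ of $J$ for which

$$
\operatorname{avg}_I|f|>M\mu(|I|). \tag{16}
$$

By Lebesgue's differentiation theorem, $f=0$ almost everywhere off their union, and we put $\tilde f=0$ there. Fix a selected $I$ of length $L$. By maximality, or by the hypothesis if $I=J$,

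$$
\operatorname{avg}_I|f|\le8M\mu(L). \tag{17}
$$

Divide $I$ into $\lceil B\rceil$ equal parts $I_k$, and let $\psi_k$ be the bump on $I_k$ with $\int\sigma\psi_k=1$. Put

$$
f^\flat:=\sum_k\Big(\int_{I_k}\sigma f\Big)\psi_k .
$$

Let $s\in[0,1]$ be the normalized coordinate on $I$. The integrals of $\sigma(f-f^\flat)$ against $1,s,s^2$ are at most $(C/B)\int_I|f|$ in size. Cancel them by adding to $f^\flat$ the bump of height one on $I$ times a quadratic polynomial in $s$. After division by $L$, the Gram matrix of this linear system is uniformly positive definite, because $\sigma\ge1/R$. The correction is thus at most $(C/B)\operatorname{avg}_I|f|$. Call the result $\tilde f$.

Jensen's inequality gives (i), and also $\int_I|\tilde f|\le C\int_I|f|$. By (17), the first and second derivatives of $\tilde f$ are at most controlled multiples of $\mu(L)/L\le\Omega$ and $\mu(L)/L^2\le\Lambda$. The supports are disjoint, so these bounds pass to the sum over $I$.

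On each $I$, the function $\sigma(\tilde f-f)$ annihilates quadratic polynomials. This gives the first claim of (ii), and it allows us to subtract any affine function from $W$. The contribution of $I$ to the second integral is therefore at most $C\|W\|_*\max_J|P|\,\mu(L)\int_I|f|$. By (16) and the Cauchy–Schwarz inequality, $\mu(L)\int_I|f|\le M^{-1}\int_If^2$. This proves (ii).

For (iii), let $\bar G:=\operatorname{avg}_IG$. By (16), $M\mu(L)\le B\bar G$. The concentric interval of length $5L$ lies in $[0,t_f]$. On it, $G$ differs from an affine function $A$ by at most $25B\mu(L)\le\bar G/10$. The value $A_0$ of $A$ at the center lies in $[0.9\bar G,1.1\bar G]$. Since $A\ge-\bar G/10$ on the larger interval, $|A-A_0|\le(A_0+\bar G/10)/5$ on $I$. Thus $\bar G/2\le G\le2\bar G$ on $I$.

Now $f\ge-2\bar G$ gives $f^\flat\ge-C\bar G$. The correction is at most $(C/B)\operatorname{avg}_I|f|\le C\bar G$. Hence $\tilde f\ge-CG$. ∎

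In the next lemma, $G(x):=\hat n^Tx-\cos\theta$ if $\theta<\pi$, and $G:\equiv1$ if $\theta=\pi$. In both cases, $\mathbf U=\{x:\|x\|\le1,\ G(x)\ge0\}$.

*Lemma 3:* There is $\eta_0=\eta_0(\theta,R)\in(0,1)$ with the following property. Let $a$ be $B$-regular, let $b$ be $B$-anchored, and suppose $G(b)\le BG(a)$. Let $0<\eta\le\eta_0$ and $\gamma>0$. Then there is a $B'$-regular curve $a_+$, with $B'$ controlled, such that

$$
G(a_+)\ge G(a)/2,\qquad[a_+-(1-\eta)a-\eta b]\le\gamma .
$$

*Proof:* Fix a small $v_0=v_0(\theta)>0$ and a smooth vector field $Z$ on $\mathbf U$ such that

$$
x^TZ(x)=1\ \text{ if } 1-\|x\|^2\le v_0,\qquad \hat n^TZ(x)=0\ \text{ if } G(x)\le v_0. \tag{18}
$$

To construct $Z$, let $x_\perp$ be the component of $x$ orthogonal to $\hat n$. Use $x_\perp/\|x_\perp\|^2$ near the rim of the cap, $x/\|x\|^2$ near the rest of its spherical part, and $0$ elsewhere, and join these by a partition of unity. Below, $Z$ stands for $Z(a(t))$.

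Put $f:=b-a$, $V:=1-\|a\|^2$, and

$$
D:=\tfrac12V-a^Tf=\tfrac12\big(\|f\|^2+1-\|b\|^2\big). \tag{19}
$$

Then $\|f\|^2/2\le D\le3$, and $D$ is at most a controlled multiple of $\mu(\ell)^2$.

Choose $\varepsilon$ so small that (14) gives the bound $\gamma$, and that on each $\hat J$ the variation of $Z$ is at most $\eta$ and that of $G(a)$ is at most $v_0/2$. Use orthonormal coordinates with $\hat n$ as one axis. Apply Lemma 2, with a controlled constant in place of $B$, to each coordinate of $f$ on each cell. Take $M$ large enough that also $\|Za^T\|_*\le\eta M$. This gives $\tilde f$ with $\|\tilde f\|\le C$, and with $\|\tilde f\|_*$ and $\|\tilde f\|/\mu(\ell)$ controlled. If $\theta<\pi$, then $\hat n^Tf=G(b)-G(a)$, so part (iii) yields

$$
\hat n^T\tilde f\ge-CG(a). \tag{20}
$$

The curve $a+\eta\tilde f$ has the required moments but may leave the unit ball. Define

$$
F:=\big(a^T\tilde f-\tfrac12V+\eta C_1\|\tilde f\|^2\big)Z,\qquad x:=a+\eta\tilde f-\eta F,
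$$

with $C_1$ to be chosen. If $\eta C_1\le1$, then $\|x-a\|\le C_2\eta(\|\tilde f\|+V)$, where $C_2=C_2(\theta,R)$ does not depend on $C_1$. Take $C_1=C_2^2$. Where $V\le v_0$, (18) gives

$$
a^T(x-a)=\tfrac12\eta V-\eta^2C_1\|\tilde f\|^2. \tag{21}
$$

At those times, for small $\eta_0$,

$$
\|x\|^2\le1-V+\eta V+2C_1\eta^2V^2\le1 .
$$

Next we restore the moments removed with $F$. For a cell $J$, let $\psi_\pm$ be the bumps on its slots with $\int\sigma\psi_\pm=1$. Let $t_\pm:=\int\sigma t\psi_\pm$, and let $P_\pm$ be as in (15). Define

$$
a_+:=x+\eta\sum_J\sum_\pm\Big(\int_J\sigma FP_\pm\Big)\psi_\pm .
$$

The two terms belonging to $J$ have the same affine moments as $\eta F1_J$. By Lemma 2(ii) and (14), $[a_+-a-\eta f]\le\gamma$. Also, $\|a_+-a\|\le C\eta$.

The added terms point into the ball. To see this, let $\Delta:=\int_J\sigma D$. By (19) and Lemma 2(i) and (ii),

$$
\int_J\sigma FP_\pm=-\int_J\sigma DZP_\pm+O(\eta\Delta).
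$$

By (15), at a time $t$ in a slot of $J$ we thus have

$$
a_+-x=s\,\big(-pZ+O(\eta)\big),\qquad p\in[1/8,1],\quad s:=\eta\Delta\psi_\pm(t)\in[0,C\eta].
$$

If $V\le v_0$ at that time, then $x^TZ=1+O(\eta)$, and for small $\eta_0$,

$$
\|a_+\|^2\le\|x\|^2-s\,(1/4-C\eta)\le1 .
$$

If $V>v_0$, then $\|a_+\|\le1$ follows from $\|a_+-a\|\le C\eta$.

Now consider $G$. If $G(a)\le v_0/2$ at time $t$, then $Z$ is orthogonal to $\hat n$ throughout $\hat J$. So (20) gives

$$
G(a_+)=G(a)+\eta\,\hat n^T\tilde f\ge G(a)/2 .
$$

If $G(a)>v_0/2$, the same bound follows from $\|a_+-a\|\le C\eta$. Hence $a_+\in\mathbf U$. Every smallness condition placed on $\eta_0$ has involved only $\theta$ and $R$.

It remains to check regularity. The added bumps have heights at most a controlled multiple of $\mu(\ell)^2\le\mu(\ell)$, and widths comparable to $\varepsilon\ell$. So $\|a_+\|_*$ and $\|a_+-a\|/\mu(\ell)$ are controlled. Finally,

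$$
1-\|a_+\|^2\le V+2|a^T(a_+-a)| .
$$

Where $V\le v_0$, (21) and the bound on the bumps show that this is at most a controlled multiple of $\mu(\ell)^2$. Elsewhere $\mu(\ell)^2\ge v_0/B$, and the same is immediate. ∎

The following lemma uses oscillations about $\hat n$ to move a regular curve close to the sphere.

*Lemma 4:* Let $(h,z)$ be $B$-regular, where $z$ is the component along $\hat n$ and $h\in\mathbb C$. Let $w:=\sqrt{1-z^2}$, $0<\beta\le1/16$, $w_0>0$, and $\gamma>0$. Then there is a $B'$-regular curve $(h_1,z)$, with $B'$ controlled, such that $[h_1-h]\le\gamma$, and $|h_1|\ge(1-8\beta)w$ wherever $w\ge2w_0$.

*Proof:* We first construct a unimodular function $\Phi$, with $\|\Phi\|_*$ controlled, that equals $h/|h|$ wherever $|h|\ge\beta w_0$. Consider a component of $\{|h|>\beta w_0/4\}$ that contains such times, and let $I$ be the smallest interval containing all of them in that component. Put $\Phi=h/|h|$ on $I$.

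Attach to each end of $I$ a collar of length $\beta w_0/(2B\Omega)$, truncated at $0$ and $t_f$. On the collars, $|h|\ge\beta w_0/2$, so they lie in the same component. On each collar, take the continuous argument of $h$ that lies in $[-\pi,\pi]$ at the end of $I$. Multiply it by a smooth cutoff that falls from $1$ to $0$ over the untruncated collar, and use the product as the argument of $\Phi$. Put $\Phi=1$ at all remaining times.

Let $y:=h/w$ and $\varrho:=1-4\beta$. By smoothing $\arccos(\min\{1,|y|/\varrho\})$, choose a smooth real function $A(y)$ that vanishes for $|y|\ge\varrho$ and satisfies

$$
\big|\varrho\cos A(y)-|y|\big|\le\beta\qquad\text{for } |y|\le\varrho .
$$

Let $\chi(w)\in[0,1]$ be smooth, equal to $0$ for $w\le w_0$ and to $1$ for $w\ge2w_0$.

Call a cell *active* if $\chi A\not\equiv0$ on it. For small $\varepsilon$, every active cell has $w\ge w_0/2$ and $|y|\le1-3\beta$ throughout. Anchoring gives $w^2(1-|y|^2)\le B\mu(\ell)^2$. Hence $1/\mu(\ell)$ and $1/(\Omega|J|)$ are controlled on active cells.

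Divide each active cell into $2n$ intervals on which $\int\sigma$ is the same. Let $S$ be a smooth function with values in $[-1,1]$ that vanishes near their endpoints and equals $+1$ and $-1$ on them alternately, except on a fraction $1/n$ of each. Put $S=0$ on the other cells. We may take $\|S\|_*$ to be bounded in terms of $n$ and controlled quantities. Define

$$
f:=\chi\,w\,\varrho\,\Phi\,\big(e^{iAS}-\cos A\big),
$$

with $f=0$ where $\chi=0$. Then $f$ vanishes on the inactive cells.

Where $S=\pm1$, the function $f$ is $S$ times $i\chi w\varrho\Phi\sin A$, and this last function does not depend on $n$. Pairing adjacent intervals shows that the affine moments of $\sigma f$ on a cell, in the normalized coordinate, are at most a controlled constant divided by $n$. Cancel them by a correction $f_1$, equal on each active cell to a bump times a complex affine function. Choose $n$ so large that $|f_1|\le\beta w_0/2$, and put $h_1:=h+f+f_1$. By (14), $[h_1-h]\le\gamma$ for small $\varepsilon$.

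Suppose that $\chi>0$ and $|y|\le\varrho$. Then $|y-\varrho\Phi\cos A|\le3\beta$. Indeed, if $|y|\ge\beta$ then $\Phi=y/|y|$, and otherwise $|\varrho\cos A|\le2\beta$. Hence

$$
1-7\beta\le\big|y+\varrho\Phi(e^{iAS}-\cos A)\big|\le1-\beta .
$$

If $|y|>\varrho$, then $f=0$. By convexity, $|h+f|\le(1-\beta)w$ on active cells, and $|h+f|\ge(1-7\beta)w$ wherever $\chi=1$. Since $|f_1|\le\beta w$, we obtain $|h_1|\le w$ everywhere, together with the stated lower bound.

The norm $\|h_1\|_*$ is controlled. The curve has changed only where $1/\mu(\ell)$ is controlled, so it remains anchored with a controlled constant. ∎

The last lemma closes a small radial gap exactly. It uses an oscillation whose first-order moments vanish and whose second-order moments undo the outward push.

*Lemma 5:* There is $\eta_1=\eta_1(\theta,R)\in(0,1]$ with the following property. Let $\gamma>0$. Let $h$ be complex and $\lambda$ real, with $\|h\|_*\le B$, $\|\lambda\|_*\le B$, and $|h|\le1$. Suppose that

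$$
0\le\lambda\le\min\{\eta_1,B\mu(\ell)^2\},\qquad |h|\ge1/B\ \text{ wherever }\lambda>0 .
$$

Then there is a real function $\xi$ such that

$$
[(1+\lambda)he^{i\xi}-h]\le\gamma,\qquad|\xi|\le C\sqrt{\max\lambda}.
$$

Moreover, $\|\xi\|_*$ and $|\xi|/\mu(\ell)$ are controlled, and $\xi$ vanishes at distances greater than $\gamma/\Omega$ from $\{\lambda>0\}$.

*Proof:* We define $\xi$ on the slots of each cell $J$ so that

$$
f_J:=\lambda h\,1_J+(1+\lambda)h\,(e^{i\xi}-1)\,1_{\text{slots of }J}
$$

has zero affine moments with weight $\sigma$. The $f_J$ sum to $(1+\lambda)he^{i\xi}-h$, so (14) will give the first claim for small $\varepsilon$. If $\lambda\equiv0$ on $J$, put $\xi=0$ on its slots. For small $\varepsilon$, this gives the claim on the support.

Otherwise, rescale time so that $J=[0,1]$. Let $H$ be $(1+\lambda)h$ divided by its value at a point of $J$ where $\lambda>0$. For small $\varepsilon$, we have $|H-1|\le\sqrt{\eta_1}$ on $\hat J$. Let

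$$
\Delta:=\int_J\frac{\sigma\lambda}{1+\lambda}\in(0,\eta_1].
$$

We must solve, for all affine $P$,

$$
\int_{\text{slots}}\sigma H(e^{i\xi}-1)P=-\int_J\sigma HP\,\frac{\lambda}{1+\lambda}. \tag{22}
$$

Fix a five-dimensional space of smooth real functions compactly supported in an open interval, and rescale it to each slot. The conditions

$$
\int\sigma H\psi=\int\sigma tH\psi=0 \tag{23}
$$

are four real linear equations. Each slot therefore carries a solution $\psi_\pm$ with $\int\sigma\psi_\pm^2=2$. By equivalence of norms, $\psi_\pm$ and its first two derivatives are bounded by $C$ in the rescaled time.

Let $t_\pm:=\frac12\int\sigma t\psi_\pm^2$, and let $P_\pm$ be as in (15). For $P=P_\pm$, the right side of (22) is $-\Delta\big(p_\pm+O(\sqrt{\eta_1})\big)$, for some $p_\pm\in[1/8,1]$.

For complex $\zeta_\pm$ with $|\zeta_\pm-p_\pm|\le1/16$, define on the respective slots

$$
\xi:=\sqrt{\Delta\operatorname{Re}\zeta_\pm}\;\psi_\pm-\tfrac12\Delta\,(\operatorname{Im}\zeta_\pm)\,\psi_\pm^2 .
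$$

Taylor expansion gives

$$
e^{i\xi}-1=i\sqrt{\Delta\operatorname{Re}\zeta_\pm}\;\psi_\pm-\tfrac12\Delta\,\zeta_\pm\psi_\pm^2+O(\Delta^{3/2}).
$$

By (23), the first term contributes nothing to (22). By the choice of $t_\pm$, the left side of (22) for $P=P_\pm$ is $-\Delta\big(\zeta_\pm+O(\sqrt{\eta_1})\big)$. Thus (22) is equivalent to

$$
\zeta_\pm=p_\pm+\mathcal E_\pm(\zeta_-,\zeta_+),
$$

where $\mathcal E_\pm$ is continuous and $|\mathcal E_\pm|\le C\sqrt{\eta_1}$. Choose $\eta_1$ so that this bound is at most $1/16$. Brouwer's fixed point theorem, applied on the product of the two discs, gives a solution.

In the rescaled time, $\xi$ and its first two derivatives are at most $C\sqrt\Delta$. This is at most $C\sqrt{\max\lambda}$, and also at most $C\sqrt B\,\mu(\ell)$. In the original time, therefore,

$$
|\dot\xi|\le C\sqrt B\,\Omega/\varepsilon,\qquad|\ddot\xi|\le C\sqrt B\,\Lambda/\varepsilon^2 .
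$$

The slots are disjoint, so $\|\xi\|_*$ is controlled. ∎
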